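# Magnitude Pruning Is a Gaussian Mechanism

Claude

*Autonomous unpublished manuscript*

## Abstract

Can pruning take the place of noise in differentially private learning? We prove that in wide networks it can, and we find the exchange rate. Train a network of any fixed depth, with a smooth activation, by ordinary SGD from a secret Gaussian initialization. Then delete the output-layer weights of magnitude at most $a$. At polynomial width, the result is statistically equivalent to the unpruned network with Gaussian noise of variance $(1-\rho)/\rho$ added to that layer, where $\rho=\mathbb E[G^2\mathbf 1_{|G|>a}]$ for a standard Gaussian $G$. Each release can be simulated from the other in total variation, and the two make the same predictions.

Consequently, this deterministic pruning step gives differential privacy for worst-case training sets, even though no noise is added and every hidden weight is published. At any fixed sparsity of the output layer, the excess risk is $n^{-1/2+o(1)}$. The same training run without pruning is not private.

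## 1 Introduction

Differential privacy [DMNS06] is normally obtained by adding noise to gradients [ACG+16] or to trained weights [WLK+17]. Many deployed networks have already been perturbed for another reason: their small weights were deleted to save memory [HPTD15]. Huang, Su, Ravi, Song, Arora and Li [HSR+20] asked whether this perturbation can supply differential privacy. They proposed that pruning a layer is equivalent to adding noise.

Their theorem says that the activations of a pruned Gaussian layer with very small weights are close, in root-mean-square distance, to those of a private mechanism. Closeness in norm does not transfer privacy. Indeed, once a pruned network is fixed and public, its activations are a deterministic function of the input.

We study the same question for the training set, when the pruned model itself is released. Here there is a source of randomness, the initialization. It is not enough by itself, because training forgets the initialization along the directions in which it fits the data. An adversary who projects the weights onto those directions sees the data with almost no noise. Computing that projection, however, takes all the weights. After pruning, the missing coordinates act as Gaussian noise in the directions that training had cleaned.

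The paper makes three contributions.

First, we prove that magnitude pruning of the output layer of a trained deep network is equivalent to adding Gaussian noise to that layer, with an explicit variance. The equivalence holds in both directions and against every attack.

Second, we deduce that SGD followed by magnitude pruning is differentially private at polynomial width. The inputs need only be bounded. In particular, we assume no separation between them and no lower bound on the eigenvalues of a kernel matrix. To our knowledge, this is the first differential privacy guarantee produced by deterministic pruning.

Third, we show that the pruned network nearly attains the optimal dimension-free rate of private learning, and that removing the pruning step destroys privacy.

**Roadmap.** Section 2 defines the setting. Section 3 states the main result and sketches its proof. Section 4 compares pruning with adding noise and with doing neither. Section 5 discusses earlier work, and Section 6 concludes. Appendices A–D develop the tools, Appendix E proves the main results, and Appendix F proves the statements of Section 4.

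## 2 Backgrounds

**Notations.** We write $|\cdot|$ for the Euclidean (Frobenius) norm of a vector, matrix or tensor, $\|\cdot\|$ for the spectral norm, and $\circ$ for the entrywise product. The letter $G$ denotes a fresh standard Gaussian of the appropriate dimension. $\Phi$ is the normal distribution function and $\mathrm{TV}$ is total variation distance.

### 2.1 Differential privacy

Two datasets of size $n$ are *neighbors* if they differ in one example.

**Definition 2.1.** A mechanism $M$ is $(\epsilon,\delta)$-differentially private if $\Pr[M(\mathcal D')\in S]\le e^\epsilon\Pr[M(\mathcal D)\in S]+\delta$ for all neighbors $\mathcal D,\mathcal D'$ and all events $S$.

Adding $\mathcal N(0,\sigma^2I)$ to a function of $\ell_2$ sensitivity $\mu\sigma$ is $(\epsilon,\delta_\mu(\epsilon))$-differentially private for every $\epsilon\ge0$, where
$$\delta_\mu(\epsilon)=\Phi(-\epsilon/\mu+\mu/2)-e^\epsilon\,\Phi(-\epsilon/\mu-\mu/2).$$
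This curve is exact [BW18, DRS22]. It is increasing and 1-Lipschitz in $\mu$.

### 2.2 Training and magnitude-based pruning

Inputs $x\in\mathbb R^d$ satisfy $|x|\le1$. The network has $L$ hidden layers of width $m$, with weights $V=(V_1,\dots,V_L)$, and an output layer $w\in\mathbb R^m$. For $W=(w,V)$ put
$$x^0=x,\quad z^l=V_lx^{l-1},\quad x^l=\frac{\phi(z^l)}{\sqrt m},\quad h_x(V)=x^L,\quad g_x(W)=\langle w,h_x(V)\rangle .$$
The prediction is $\kappa g_x(W)$, where $\kappa\in(0,1]$ is an output scale.

The activation $\phi$ is smooth, and each of its derivatives of order at least one is bounded. Examples are tanh, softplus and GELU. The loss $\ell(z,y)$ is smooth and convex in $z$, with $|\ell'|\le1$, $\ell''\le1$, and each higher derivative bounded uniformly in $(z,y)$. The logistic loss is an example.

Mini-batches are given by probability vectors $\omega_0,\dots,\omega_{T-1}$ on $[n]$, fixed in advance, with $\sum_t\omega_{t,i}=T/n$ for each $i$. This covers full batches and repeated passes over the data. We call $\bar T=\eta T$ the training time.

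> **Algorithm 1** (SGD followed by magnitude pruning)
>
> 1. Draw $W_0\sim\mathcal N(0,I)$ and keep it secret.
> 2. For $t=0,\dots,T-1$, set $\;W_{t+1}=W_t-\frac\eta\kappa\sum_i\omega_{t,i}\,\ell'(\kappa g_{x_i}(W_t),y_i)\,\nabla g_{x_i}(W_t)$.
> 3. Release $\mathsf{Prune}(\mathcal D)=(p_a(w_T)/\rho,\;V_T)$, where $p_a(t)=t\,\mathbf 1_{|t|>a}$ acts entrywise.

We compare this release with $\mathsf{Noise}(\mathcal D)=(w_T+\sigma G,\,V_T)$. The two constants are
$$\rho=\mathbb E\big[G^2\mathbf 1_{|G|>a}\big],\qquad \sigma^2=\frac{1-\rho}{\rho}.$$
Dividing by $\rho$ removes the bias caused by pruning and has no effect on privacy.

## 3 Main result

We use Le Cam's notion of equivalence [LeC86].

**Definition 3.1.** Mechanisms $M_1,M_2$ are *$\zeta$-equivalent* on a class of datasets if there are randomized maps $S_1,S_2$ such that, for every $\mathcal D$ in the class,
$$\mathrm{TV}\big(S_1(M_1(\mathcal D)),M_2(\mathcal D)\big)\le\zeta,\qquad \mathrm{TV}\big(S_2(M_2(\mathcal D)),M_1(\mathcal D)\big)\le\zeta .$$

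The maps may depend on the class but not on $\mathcal D$. Any attack on one mechanism therefore gives an attack on the other with the same success probability, up to $\zeta$.

**Theorem 3.2 (Informal version of Theorem E.1).** *Fix $L,\phi,\ell$, and let $\eta$ be at most a small constant. Let $\mathcal X$ be any set of $k$ inputs, and suppose*
$$m\ge\mathrm{poly}\big(k,n,d,T,1/\kappa,1/\rho,1/(1-\rho),1/\zeta\big).$$

1. *$\mathsf{Prune}$ and $\mathsf{Noise}$ are $\zeta$-equivalent on the datasets with inputs in $\mathcal X$.*
2. *On those datasets, their predictions on $\mathcal X$ have the same joint law up to $\zeta$.*
3. *On all datasets and for every $\epsilon\geq0$, $\mathsf{Prune}$ is $(\epsilon,\delta_\mu(\epsilon)+e^\epsilon\zeta)$-differentially private. Here, for any fixed $\gamma>0$,*
$$\mu=C_\gamma\,\frac{\bar T(1+\bar T)^\gamma}{n\kappa\sigma}.\tag{1}$$

Pruning the hidden layers as well is post-processing. So Part 3 also covers one-shot magnitude pruning of the whole network.

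**Proof sketch.** The proof has two parts.

**Claim 3.3 (Lemma E.3).** *After either pruning or noise is applied, training all layers is indistinguishable from a process that leaves $V$ at its initial value and changes $w$ only within a low-dimensional subspace, whose vectors are spread over many coordinates.*

We interpolate between the two training maps. The velocity of the interpolation can be reproduced, up to a small error, by a motion of the initialization that nearly preserves Gaussian measure. Small errors can be fatal in total variation, because the Jacobian $J$ of training may have singular values as small as $e^{-\Omega(\bar T)}$. But we may also move the pruned weights, which the adversary does not see. If the diagonal matrix $A$ marks these weights, then $JJ^\top+A$ has a polynomially bounded inverse with high probability, for every dataset. This lets us cancel the error exactly.

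**Claim 3.4 (Theorem E.2).** *Pruning a Gaussian vector whose projection onto such a subspace has been set to $y$ is equivalent to revealing $y+\sigma G$.*

Before conditioning, the projection is the sum of a kept part and a pruned part. A local limit theorem for truncated Gaussians shows that these behave as independent $\mathcal N(0,\rho I)$ and $\mathcal N(0,(1-\rho)I)$ vectors. Given that they sum to $y$, the kept part is $\mathcal N(\rho y,\rho(1-\rho)I)$, and it is an approximately sufficient statistic.

## 4 Pruning vs. adding noise

This section draws consequences for three questions.

**Does pruning protect more than noise at the same accuracy?** In this setting it protects equally well. By Parts 1 and 2 of Theorem 3.2, one noise level matches both the predictions of the pruned network and its leakage about any pair of datasets.

| Sparsity of the output layer | Threshold $a$ | $\rho$ | Equivalent noise $\sigma$ |
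|---|---|---|---|
| 10% | 0.126 | 0.9995 | 0.023 |
| 50% | 0.674 | 0.929 | 0.28 |
| 90% | 1.645 | 0.439 | 1.13 |
| 99% | 2.576 | 0.084 | 3.29 |

**How accurate is the private network?** Let $\mathcal H$ be the reproducing kernel Hilbert space of the tangent kernel $\Theta(x,x')=\mathbb E\langle\nabla g_x(W_0),\nabla g_{x'}(W_0)\rangle$. Below, $\eta_0$ and the finite-width error $\zeta$ are as in Theorem E.1.

**Corollary 4.1.** *Fix $a>0$ and $\gamma\in(0,1/2)$. Let $\mu\le1$, with $n\mu$ sufficiently large. Use full batches, $\eta=\eta_0$, $T=\lceil\sqrt{n\mu}\rceil$, and the value of $\kappa$ that solves (1). Then Algorithm 1 is $(\epsilon,\delta_\mu(\epsilon)+e^\epsilon\zeta)$-differentially private. If $\ell\ge0$ and the examples are i.i.d., the released predictor $\tilde f$ satisfies*
$$\mathbb E\min\{\ell(\tilde f(x),y),\,n\}\le\inf_{\|f\|_{\mathcal H}\le1}\mathbb E\,\ell(f(x),y)+C_{a,\gamma}\,(n\mu)^{-1/2+\gamma}+\zeta .$$

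The cap at $n$ serves only to control the failure event. For comparison, the optimal dimension-free excess risk for private Lipschitz generalized linear models is $\widetilde\Theta((n\epsilon)^{-1/2})$ when $\epsilon\le1$, in the worst case over such models [ABG+22].

**Is the pruning step needed?** It is, and in particular for the parameters of Corollary 4.1 with $\mu$ fixed.

**Proposition 4.2.** *Let $\ell(z,y)=\log\cosh(z-y)$, $\phi\not\equiv0$ and $n\ge2$. Use full batches with $\eta\le\eta_0$ and $\bar T\ge C\log n$. For every $\kappa\le1$, there are neighboring datasets that one prediction of the unpruned network distinguishes, with both error probabilities at most $C/\bar T^2+\zeta$.*

## 5 Related work

**Pruning and privacy.** The question and the proposed equivalence are due to [HSR+20]. Later work measured the effect of sparsity on membership inference [GZL+23], bounded information leakage in pruned federated learning [CYLM23], and combined pruning with noisy SGD [AP23]. Dropout and random model partitioning have been used to obtain or amplify privacy [JKTW15, DCÖ25]. Those results rely on random masks, whereas our mask is a function of the trained weights.

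**Privacy from existing randomness.** Blocki et al. [BBDS12] showed that a Gaussian random projection can itself be private. Hyland and Tople [HT19] and Jagielski et al. [JUO20] found empirically that hiding the random seed or the initialization weakens attacks. Privacy analyses of wide models [YZL+23, BM24] inject noise during training. Watkins and Arora [WA26] analyze deterministic gradient descent on a randomly perturbed objective. The mechanism $\mathsf{Noise}$ is a form of output perturbation [WLK+17], except that it leaves all trained hidden layers unperturbed.

**Techniques.** Linearization of wide networks is standard [JGH18, LXS+19]. Lemma B.1(c) follows the Hessian argument of Liu, Zhu and Belkin [LZB20], and the stability argument is that of Hardt, Recht and Singer [HRS16]. Bounding total variation by Gaussian integration by parts is a classical use of Malliavin calculus [Nua06, BC14]. The idea of compensating a perturbation only approximately, when the Malliavin matrix is degenerate, appears in Hairer and Mattingly [HM06]. Appendix C uses the classical saddle-point method.

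## 6 Conclusions

For wide networks trained from a secret Gaussian initialization, magnitude pruning of the output layer is a Gaussian mechanism with variance $(1-\rho)/\rho$. It turns a non-private training run into a private one, at the same cost in accuracy as the corresponding noise.

The result has limits. It protects the training set, not the activations of a new input. It holds in the kernel regime. The required width is a large polynomial that we have not optimized, and it is polynomial in $1/\delta$. Pruning must be the last step that touches the data, so retraining after pruning is not covered. ReLU is allowed only in frozen features, through Theorem E.2.

It remains open to handle trained ReLU layers and feature learning, to find the exchange rate for hidden layers, and to reduce the dependence on $1/\delta$ to a polylogarithm.

## A Probability tools

**Conventions.** Fix a set $\mathcal X$ of $k$ inputs that contains the training inputs, and let
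$$N\ge\max\{2,\;k,\;n+1,\;d,\;T,\;1/\kappa,\;1/\rho,\;1/(1-\rho)\}.$$
Constants $C,c>0$ depend only on $L,\phi,\ell$ and their subscripts, and may change from line to line. We write $o_*$ for any quantity of norm at most $N^Cm^{-c}$. "With high probability" means with probability $1-o_*$. We assume $m\ge N^{C_0}$ for a large constant $C_0$, since otherwise the claims are vacuous. From $1-\rho\le a^2$ and $\rho\le3/a^2$ we get $N^{-1/2}\le a\le\sqrt{3N}$.

From now on $W=W_0$ is standard Gaussian. For a smooth tensor-valued function $X(W)$, put
$$\|X\|_{j,p}=\sum_{i\le j}\big(\mathbb E|\nabla^iX|^p\big)^{1/p}.$$
For a vector field $u$, let $\nabla^*u=\langle W,u\rangle-\operatorname{div}u$. Then
$$\mathbb E\langle\nabla X,u\rangle=\mathbb E[X\,\nabla^*u],\qquad \nabla^*(Xu)=X\,\nabla^*u-\langle\nabla X,u\rangle .$$
The operator $\mathcal L=\nabla^*\nabla$ multiplies each Hermite polynomial by its degree.

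**Lemma A.1** (Meyer's inequality [Nua06, Proposition 1.5.7] and the Gaussian Poincaré inequality). *For $p>1$,*
$$\|\nabla^*u\|_{j,p}\le C_{j,p}\|u\|_{j+1,p},\qquad \mathbb E|X-\mathbb EX|^2\le\mathbb E|\nabla X|^2 .$$
*Both hold for tensor-valued arguments, with constants independent of all dimensions.*

**Definition A.2.** A function $X$ is *tame* if $\|X\|_{j,p}\le N^{C_{j,p}}$ for all $j,p$. It is *negligible* if $\|X\|_{j,p}\le N^{C_{j,p}}m^{-c_{j,p}}$ for all $j,p$. A vector field $U$ is *flat* if it is tame and $\mathbb E\|\nabla U\|=o_*$.

A product or contraction of two tame functions is tame, and it is negligible if one factor is negligible. Composing with a function whose derivatives of each order $j\ge0$ are bounded by $N^{C_j}$ preserves tameness. By Lemma A.1, $\nabla^*$ and $\mathcal L$ preserve both tameness and negligibility.

**Lemma A.3.**

1. *A tame function that is $o_*$ with high probability is negligible.*
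2. *If $U,U'$ are flat, then $\langle U,U'\rangle-\mathbb E\langle U,U'\rangle$ is negligible.*

*Proof.* (1) Hölder's inequality gives $\|X\|_{0,2}=o_*$. The Hermite expansion gives $\mathbb E|\nabla^jX|^2\le\|X\|_{0,2}\|\mathcal L^jX\|_{0,2}$. For higher moments use $(\mathbb E|Y|^p)^2\le\mathbb E|Y|^2\,\mathbb E|Y|^{2p-2}$.

(2) The gradient of $\langle U,U'\rangle$ is tame, and its norm is at most $\|\nabla U\||U'|+\|\nabla U'\||U|$. It is negligible by (1). Now apply the Poincaré inequality and (1) again. ∎

## B Concentration for wide networks

### B.1 Derivatives of the network

Let $B(W)=1+(|w|+\sum_l\|V_l\|)/\sqrt m$. By the standard norm bound for Gaussian matrices, each moment of $B$ is bounded by a constant. There is also a constant $M$ with $\Pr[B>M]\le\min\{1/4,e^{-cm}\}$.

**Lemma B.1.** *For every input $x$, the functions $h=h_x$ and $g=g_x$ satisfy the following.*

*(a) At every point, $|\nabla^jh|+|\nabla^{j+1}g|\le C_jB^{C_j}$ for $j\ge0$, and $\|\nabla h\|\le CB^C/\sqrt m$.*

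*(b) $\mathbb E\|h\|_\infty\le Cm^{-1/4}$.*

*(c) For $1\le r\le\sqrt m$, with probability at least $1-C/m$, we have $\sup_{|v|\le r}\|\nabla^2g(W+v)\|\le Cr^Lm^{-1/4}$.*

*Proof.* (a) For a family of tensors $Y=(Y_i)_{i\le m}$, let $\|Y\|_*=\sup_{|b|=1}|\sum_ib_iY_i|$. Then $|Y|\le\sqrt m\,\|Y\|_*$. Also
$$\|(Y_i\otimes Y_i')_i\|_*\le\|Y\|_*\|Y'\|_*,$$
because the Gram matrix of the left family is the entrywise product of the other two Gram matrices.

Clearly $|x^l|\le CB^C$. We show by induction on $l$ that $\|\nabla^jx^l\|_*\le C_jB^{C_j}/\sqrt m$ for $j\ge1$. The product rule gives
$$\|\nabla^jz^l\|_*\le\|V_l\|\,\|\nabla^jx^{l-1}\|_*+j\,|\nabla^{j-1}x^{l-1}|\le C_jB^{C_j}.$$
By the chain rule, $\sqrt m\,\nabla^jx^l_i$ is a sum of boundedly many tensor products of derivatives of $z^l_i$, with bounded coefficients. The tensor product inequality completes the induction. Finally, $|\nabla^jg|\le|w|\,\|\nabla^jh\|_*+j|\nabla^{j-1}h|$.

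(b) Given $x^{L-1}$, the entries of $z^L$ are $\mathcal N(0,|x^{L-1}|^2)$. Hence $\mathbb E\|h\|_\infty\le C\sqrt{\log m/m}$.

(c) Put $b^L=w$ and $b^{l-1}=V_l^\top(\phi'(z^l)\circ b^l)/\sqrt m$. Let dots denote derivatives along a unit direction $u=(u_w,u_1,\dots,u_L)$. Then
$$\ddot g=2\langle u_w,\dot x^L\rangle+\frac1{\sqrt m}\sum_l\Big\langle b^l,\ \phi''(z^l)\circ\dot z^l\circ\dot z^l+2\phi'(z^l)\circ(u_l\dot x^{l-1})\Big\rangle .$$
If $B(W)\le M$, then $B\le C$ throughout the ball. There we have $|\dot z^l|\le C$, $|\dot x^l|\le C/\sqrt m$ and $|b^l|\le C\sqrt m$. Therefore
$$|\ddot g|\le \frac{C(1+\max_l\|b^l\|_\infty)}{\sqrt m},\qquad |\dot b^{l-1}|\le C\big(1+\|b^l\|_\infty+|\dot b^l|\big).$$
At the center of the ball, $b^l$ is the image of $w$ under a matrix that depends only on $V$. That matrix has norm at most $C$ when all $\|V_l\|\le M\sqrt m$. So $\|b^l\|_\infty\le Cm^{1/4}$ at the center, with probability at least $1-C/m$. Downward induction, starting from $|\dot b^L|\le1$, gives $\|b^l\|_\infty\le Cr^{L-l+1}m^{1/4}$ on the whole ball. ∎

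Define
$$h_x^\sharp=h_x+\mathcal Lh_x .$$
This is a function of $V$ alone, and $\mathcal Lg_x=\langle w,h_x^\sharp\rangle$. We regard a vector $b\in\mathbb R^m$ as the direction $(b,0)$ in weight space. With this convention $\nabla^*h_x=g_x$ and $\nabla^*h^\sharp_x=\mathcal Lg_x$.

From now on $g=(g_x)_{x\in\mathcal X}\in\mathbb R^k$. Let $\nabla g$, $H$ and $H^\sharp$ be the matrices with columns $\nabla g_x$, $h_x$ and $h_x^\sharp$, and let $\bar H=(H,H^\sharp)$. Averaging over $w$ shows that $\mathbb E\bar H^\top\bar H$ is the covariance matrix of $(g,\mathcal Lg)$. We write it as
$$\Gamma=\mathbb E\,\bar H^\top\bar H=\begin{pmatrix}K&\Theta\\ \Theta&\Lambda\end{pmatrix},\qquad \Theta=\mathbb E\,g(\mathcal Lg)^\top=\mathbb E\,\nabla g^\top\nabla g .$$
Its entries are bounded by $C$.

**Lemma B.2.** *The fields $\nabla g_x$, $h_x$ and $h_x^\sharp$ are flat, and $\mathbb E\|h_x^\sharp\|_\infty=o_*$. Consequently, $\nabla g^\top\nabla g-\Theta$ and $\bar H^\top\bar H-\Gamma$ are negligible.*

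*Proof.* The first two fields are flat by Lemma B.1, and $h^\sharp$ is tame by Lemma A.1. Let $P_t=e^{-t\mathcal L}$ be the Ornstein–Uhlenbeck semigroup. The Hermite expansion gives
$$\|\mathcal Lh-(h-P_th)/t\|_{1,2}\le t\,\|\mathcal L^2h\|_{1,2}\le Ct.$$
By Jensen's inequality, $P_t$ increases neither $\mathbb E\|h\|_\infty$ nor $\mathbb E\|\nabla h\|$. Hence
$$\mathbb E\|\mathcal Lh\|_\infty+\mathbb E\|\nabla\mathcal Lh\|\le Cm^{-1/4}/t+Ct.$$
Take $t=m^{-1/8}$. The last statement follows from Lemma A.3(2). ∎

### B.2 Linearization of training

Choose a constant $\eta_0\le1$ such that, for all inputs $x$, we have $\eta_0\Theta(x,x)\le1$ and $\eta_0|\nabla g_x|^2\le1$ on $\{B\le4M\}$. We assume $\eta\le\eta_0$.

For $z\in\mathbb R^{\mathcal X}$, let $\ell_t(z)=\sum_i\omega_{t,i}\ell(z_{x_i},y_i)$. Its gradient has $\ell_1$ norm at most 1. Its Hessian is diagonal and nonnegative, with trace at most 1. Define $\alpha(z)=\alpha_T$ by
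$$\alpha_0=0,\qquad \alpha_{t+1}=\alpha_t-\frac\eta\kappa\nabla\ell_t\big(\kappa(z+\Theta\alpha_t)\big).\tag{2}$$

In the variable $\Theta^{1/2}\alpha_t$, one step has Jacobian $I-\eta\,\Theta^{1/2}\nabla^2\ell_t\,\Theta^{1/2}$. This has norm at most 1, so the step is *nonexpansive*. The $j$-th derivative of $\Theta^{1/2}\alpha_t$ in $z$ obeys a linear recursion with this Jacobian, forced by a polynomial in lower derivatives. By induction on $j$, it is bounded by $N^{C_j}$. Substituting into (2) gives
$$\sup_z|\nabla^j\alpha(z)|\le N^{C_j}\qquad(j\ge0).\tag{3}$$

**Lemma B.3.** *There is a negligible $R_0$ such that, with high probability,*
$$W_T=F_0(W):=W+\nabla g\,\alpha(g)+R_0\qquad\text{and}\qquad g(W_T)=g+\Theta\alpha(g)+o_* .$$
*Here $g$ and $\nabla g$ without an argument are evaluated at $W$.*

*Proof.* **A cutoff.** Let $q(W)=\Pr_G[B(W+G)\le2M]$. Then $q\ge3/4$ when $B\le M$, and $q\le1/4$ when $B>3M$. Bessel's inequality for Hermite polynomials gives $|\nabla^jq|\le\sqrt{j!}$. A smooth function of $q$ therefore gives a cutoff $\chi_1$ with bounded derivatives, equal to 1 on $\{B\le M\}$ and to 0 on $\{B>3M\}$.

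If $B(W)\le3M$, then by induction every step has length at most $C/\kappa$. So all iterates stay within distance $r=CN^2$ of $W$ and have $B\le4M$.

**Derivative bounds.** Put $Y=\sum_{t<T}\sum_x\operatorname{tr}[(\nabla^2g_x(W_t))^4]$. Suppose $B(W)\le3M$ and $Y\le N^{-8}$. The Jacobian of step $t$, evaluated at $W_t$, is
$$I-\eta\,\nabla g\,\nabla^2\ell_t\,\nabla g^\top-\frac\eta\kappa\sum_x\partial_x\ell_t\,\nabla^2g_x .$$
Its norm is at most $1+1/T$. The tensor $\nabla^j(W_t-W)$ obeys a linear recursion with this Jacobian. Each forcing term is a derivative of the update, of norm at most $N^{C_j}$, contracted with identity matrices and lower derivatives of $W_t-W$. Induction on $j$ gives $|\nabla^j(W_t-W)|\le N^{C_j}$ on this set, and hence $|\nabla^jY|\le N^{C_j}$.

Let $\psi_0$ be a fixed smooth function with values in $[0,1]$, equal to 1 on $[0,1/2]$ and to 0 on $[1,\infty)$. Then
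$$R_0=\chi_1\,\psi_0(N^8Y)\,\big(W_T-W-\nabla g\,\alpha(g)\big)$$
is tame.

**Smallness.** With high probability, $B\le M$, the bound of Lemma B.1(c) holds for all $x\in\mathcal X$, and $\nabla g^\top\nabla g=\Theta+o_*$. On this event $Y=o_*$, so both cutoffs equal 1. Moreover $\nabla g$ varies by only $o_*$ on the ball of radius $r$. Thus, with $\tilde\alpha_t=-\frac\eta\kappa\sum_{t'<t}\nabla\ell_{t'}(\kappa g(W_{t'}))$,
$$W_t-W=\nabla g\,\tilde\alpha_t+o_*,\qquad g(W_t)=g+\Theta\tilde\alpha_t+o_* .$$
So $\tilde\alpha_t$ satisfies (2) with $z=g$, up to an error $o_*$ per step. Nonexpansiveness gives $\Theta^{1/2}(\tilde\alpha_t-\alpha_t)=o_*$, and substituting back gives $\tilde\alpha_T-\alpha_T=o_*$. Lemma A.3(1) now shows that $R_0$ is negligible. ∎

## C Anti-concentration and sums of truncated Gaussians

The constants in this appendix are absolute.

**Lemma C.1.** *If $X$ has a density of total variation at most $v$, then $|\mathbb Ee^{\mathrm iuX}|\le(1+cu^2/v^2)^{-1/2}$.*

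*Proof.* Integration by parts gives the bound $v/|u|$, which suffices for $|u|\ge2v$. For $0<|u|\le2v$, compare a Riemann sum of the density with its integral. This shows that $uX \bmod 2\pi$ has density at most $1/(2\pi)+v/|u|\le2v/|u|$. With probability at least $1/2$, it is therefore at distance at least $|u|/(8v)$ from any given point. Hence $|\mathbb Ee^{\mathrm iuX}|\le1-cu^2/v^2$. ∎

Let $\mathsf n_b$ be the density of $\mathcal N(0,bI_q)$.

**Lemma C.2.** *Let $X_j$ be i.i.d. standard Gaussians conditioned on $[-a,a]$, or conditioned on its complement, where the conditioning set has probability at least $1/(3N^2)$. Let $q\le N$ and $\vartheta\le N^{-C_0}$. Let $o_j\in\mathbb R^q$ satisfy $|o_j|\le\vartheta$ and $\sum_j|o_j|^2\le q$. Suppose that the covariance of $\sum_jX_jo_j$ is within $\sqrt\vartheta$ of $bI$, where $1/N\le b\le1$. Then this sum has a density $p$ satisfying*
$$p(s)=\big(1+O(\vartheta^{1/4})\big)\,\mathsf n_b(s)\qquad\text{for all }|s|\le R:=\vartheta^{-1/20}.$$

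*Proof.* Let $\mathsf M(z)=\mathbb Ee^{zX_1}$ and $\theta=s/b$. Fourier inversion for the tilted law gives
$$p(s)=(2\pi)^{-q}\int e^{-\langle\theta+\mathrm it,\,s\rangle}\prod_j\mathsf M(\langle\theta+\mathrm it,o_j\rangle)\,dt ,$$
where the inner product is bilinear. Integrability is checked below.

For complex $|z|\le N^{-C}$ we have $\log\mathsf M(z)=\operatorname{Var}(X_1)z^2/2+O(N^C|z|^3)$. So for $|t|\le R$ the integrand equals
$$\exp\Big(-\frac{|s|^2}{2b}-\frac{b|t|^2}2+O\big(N^CR^3\sqrt\vartheta\big)\Big),$$
and the error term is $O(\vartheta^{1/4})$.

Now let $|t|>R$. Since $|\langle\theta,o_j\rangle|\le1$, each tilted summand $X_j$ has a density of total variation at most $N^C$. Apply Lemma C.1. Divided by its value at $t=0$, the integrand has modulus at most
$$\prod_j\Big(1+\frac{\langle t,o_j\rangle^2}{N^C}\Big)^{-1/2}\le\Big(1+\frac{\vartheta^2|t|^2}{N^C}\Big)^{-1/(N^C\vartheta^2)} .$$
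The inequality uses concavity of the logarithm, $\langle t,o_j\rangle^2\le\vartheta^2|t|^2$, and $\sum_j\langle t,o_j\rangle^2\ge|t|^2/N^C$.

Split the last exponent into two halves. One factor is at most $e^{-R^2/N^C}$, and the other has integral at most $(N/\vartheta)^{Cq}$. Their product is at most $e^{-R}$ when $C_0$ is large. Finally, $\int e^{-b|t|^2/2}dt=(2\pi/b)^{q/2}\ge1$, and the region $|t|>R$ carries at most a fraction $e^{-R}$ of this integral. ∎

## D Sensitivity

Because the hidden layers are released without noise, the relevant norm is given by $\Lambda$ rather than by the tangent kernel $\Theta$.

**Lemma D.1.** *Let $\alpha,\alpha'$ be the maps (2) for two neighboring datasets with inputs in $\mathcal X$. For every $z$ and every $\gamma>0$, the vector $\beta=\alpha'(z)-\alpha(z)$ satisfies*
$$(\beta^\top\Lambda\beta)^{1/2}\le C_\gamma\frac{\bar T(1+\bar T)^\gamma}{n\kappa}.$$

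*Proof.* Suppose example $i$ differs, and let $\beta_t=\alpha_t'-\alpha_t$. At any point, the two mini-batch gradients differ by at most $2\omega_{t,i}$ in $\ell_1$ norm. Since $|\Theta^{1/2}b|\le C\|b\|_1$, nonexpansiveness gives
$$|\Theta^{1/2}\beta_t|\le C\bar T/(n\kappa).$$
Next, $\|\beta_{t+1}-\beta_t\|_1\le2\eta\omega_{t,i}/\kappa+\eta\|\Theta\beta_t\|_\infty$, and $\|\Theta\beta_t\|_\infty\le C|\Theta^{1/2}\beta_t|$. Hence
$$\|\beta\|_1\le C\bar T(1+\bar T)/(n\kappa).$$

Let $f=\sum_x\beta_xg_x$, with $\beta$ held fixed. Hölder's inequality on the spectrum of $\mathcal L$ gives, for each integer $j\ge1$,
$$\beta^\top\Lambda\beta=\mathbb E[f\mathcal L^2f]\le\big(\mathbb E[f\mathcal Lf]\big)^{1-1/j}\big(\mathbb E[f\mathcal L^{j+1}f]\big)^{1/j}\le C_j\,|\Theta^{1/2}\beta|^{2-2/j}\,\|\beta\|_1^{2/j}.$$
The last step uses Lemmas A.1 and B.1(a), whose constants do not involve $N$. Take $j\ge1/\gamma$. ∎

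## E Equivalence between pruning and Gaussian noise

### E.1 Main results

**Theorem E.1 (Main result I).** *There are $C,c,\eta_0>0$, depending only on $L,\phi,\ell$, such that the following hold for $\eta\le\eta_0$ and $\zeta=N^Cm^{-c}$, with $\mathcal X$ and $N$ as in Appendix A.*

1. *$\mathsf{Prune}$ and $\mathsf{Noise}$ are $\zeta$-equivalent on the datasets with inputs in $\mathcal X$.*
2. *For each such dataset, the two releases can be coupled so that, with probability at least $1-\zeta$, their hidden weights agree and their predictions on $\mathcal X$ differ by at most $\zeta$.*
3. *On all datasets and for all $\epsilon\ge0$, $\mathsf{Prune}$ is $(\epsilon,\delta_\mu(\epsilon)+e^\epsilon\zeta)$-differentially private, with $\mu$ given by (1).*

**Theorem E.2 (Main result II).** *Let $O\in\mathbb R^{m\times q}$ have orthonormal columns and rows of norm at most $\vartheta$. Let $N\ge\max\{2,q,1/\rho,1/(1-\rho)\}$. There is a randomized map $S:\mathbb R^q\to\mathbb R^m$ with $O^\top S(s)=s$ such that, for every $|y|\le\vartheta^{-1/25}$,*
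$$\mathrm{TV}\Big(\tfrac1\rho\,p_a\big(Oy+(I-OO^\top)G\big),\ S(y+\sigma G)\Big)\le N^C\vartheta^c .$$
*Here $C$ and $c$ are absolute constants.*

Theorem E.2 also applies directly to a linear head trained by SGD on any frozen features, with any loss. It requires only that the span of the features has small leverage scores and that the trained projection $y$ obeys the stated bound.

### E.2 Proof of Theorem E.2

We may assume $\vartheta\le N^{-C_0}$. Let $o_j$ be the rows of $O$, and let $w\sim\mathcal N(0,I_m)$. Put
$$\tilde w=p_a(w)/\rho,\qquad Y_1=\sum_{|w_j|>a}w_jo_j,\qquad Y_2=\sum_{|w_j|\le a}w_jo_j .$$

Given the mask $\{j:|w_j|>a\}$, the sums $Y_1$ and $Y_2$ are independent and have the form in Lemma C.2. By Cauchy–Schwarz, the two conditioning sets have probabilities at least $\rho^2/3$ and $(1-\rho)^2/3$.

The conditional covariances have means $\rho I$ and $(1-\rho)I$. Their mean squared deviations are at most $N^C\sum_j|o_j|^4\le N^C\vartheta^2$. Call the mask *typical* if both deviations are at most $\sqrt\vartheta$. This has probability at least $1-N^C\vartheta$.

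Let $S(s)$ have the law of $\tilde w$ conditioned on a typical mask and on $O^\top\tilde w=s$. Where this conditional law is undefined, set $S(s)=Os$.

The vector $\tilde w$ determines both the mask and $Y_1=\rho\,O^\top\tilde w$. Given the mask, it is independent of $Y_2$. Also $O^\top w=Y_1+Y_2$ has density $\mathsf n_1$. Apply Lemma C.2 to both sums and discard atypical masks. For almost every $|y|\le R/2$, Bayes' rule gives the inequality of measures
$$\mathrm{Law}(\tilde w\mid O^\top w=y)\ \ge\ (1-N^C\vartheta^c)\int_{|s|\le R/2}\mathrm{Law}\big(S(s/\rho)\big)\,\frac{\mathsf n_\rho(s)\,\mathsf n_{1-\rho}(y-s)}{\mathsf n_1(y)}\,ds .$$

The fraction is the density of $\mathcal N(\rho y,\rho(1-\rho)I)$, under which $s/\rho$ has the law of $y+\sigma G$. For $|y|\le\vartheta^{-1/25}$, Markov's inequality bounds its mass outside $|s|\le R/2$ by $N^C\vartheta^c$. The left side is the law of $p_a(Oy+(I-OO^\top)G)/\rho$. This proves the bound for almost every $y$ in the stated range.

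Each coordinate of $Oy+(I-OO^\top)G$ has a density, so the law of its pruned version is weakly continuous in $y$. The law of $S(y+\sigma G)$ is continuous in total variation. Since total variation is weakly lower semicontinuous, the bound holds for every $y$ in the range. ∎

### E.3 Moving the training into the output layer

Let $\lambda=m^{-c_0}$. By Lemmas B.1 and B.2, we can choose the constant $c_0>0$ so that the event
$$\mathcal G=\Big\{\,|\bar H^\top\bar H-\Gamma|\le\lambda/2,\quad \max_{i,j}|\bar H_{ij}|\le\lambda\,\Big\}$$
has high probability. This event depends only on $V$.

Let $\Pi$ be the spectral projection of $\Gamma$ onto its eigenvalues that are at least $\lambda$. Write $\bar H\Pi=(\hat H,\hat H^\sharp)$ and define
$$F_1(W)=\big(w+\hat H^\sharp\alpha(\hat H^\top w),\ V\big).$$

**Lemma E.3.** *Replacing $W_T$ by $F_1(W)$ changes the law of $\mathsf{Prune}(\mathcal D)$ by $o_*$ in total variation. The same holds for $\mathsf{Noise}(\mathcal D)$.*

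*Proof.* **Part 1: interpolation.** The matrix $\bar H(I-\Pi)$ is tame and has mean square at most $2k\lambda$, so it is negligible. Applying $\nabla^*$ to its columns shows that $g-\hat H^\top w$ is negligible. By (3), it follows that $F_1=W+H^\sharp\alpha(g)+R_1$ with $R_1$ negligible.

For $s\in[0,1]$ put
$$F_s=(1-s)F_0+sF_1=W+E_s\,\alpha(g)+R_s,\qquad E_s=(1-s)\nabla g+sH^\sharp .$$
The columns of $E_s$ are flat. So the Jacobian of $F_s$ is
$$J=I+E_s\,(\nabla\alpha)(g)\,\nabla g^\top+Z,\tag{4}$$
where $Z=\sum_x\alpha_x(g)\nabla E_{s,x}+\nabla R_s$ is tame and $\mathbb E\|Z\|=o_*$. All bounds below are uniform in $s$.

Let $U=H^\sharp-\nabla g$. Its columns are flat and satisfy $\nabla^*U_x=\mathcal Lg_x-\mathcal Lg_x=0$. Also $\mathbb E\,\nabla g^\top U=\Theta-\Theta=0$, so $\nabla g^\top U$ is negligible by Lemma A.3(2). Put $u=U\alpha(g)$. By (4) and Lemma A.3(1), both
$$\nabla^*u=-\operatorname{tr}\big((\nabla\alpha)(g)\,\nabla g^\top U\big)$$
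and
$$e:=\partial_sF_s-Ju=R_1-R_0-E_s(\nabla\alpha)(g)\,\nabla g^\top u-Zu$$
are negligible.

**Part 2: pruned weights restore non-degeneracy.** Let $\tau:\mathbb R\to[0,1]$ be a rescaled smooth bump, equal to 1 on $[-a/4,a/4]$ and supported in $[-a/2,a/2]$. Its derivatives are bounded by $N^{C_j}$, and $\nu=\mathbb E\tau(G)\ge N^{-C}$.

Let $w^s$ be the output layer of $F_s$. Let $A$ be the diagonal matrix with entries $\tau(w^s_i)$ on output coordinates and 0 on hidden coordinates.

The derivatives of $\tau(w_i^s)$ are bounded, uniformly in $i$, by $N^{C_j}$ times polynomials in the norms of the derivatives of $F_s-W$. So $\nabla g^\top A\nabla g=H^\top\operatorname{diag}(\tau(w^s))H$ is tame. Replacing $w^s$ by $w$ changes it by at most $N^C|F_s-W|\,|H|\max_{i,j}|H_{ij}|$, which is $o_*$ with high probability. The field $\tau(w)\circ h_x$ is flat by Lemma B.1. Lemma A.3 therefore shows that $\nabla g^\top A\nabla g-\nu K$ is negligible.

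It follows that
$$X_s=|Z^\top Z|^2+|\nabla g^\top\nabla g-\Theta|^2+|\bar H^\top\bar H-\Gamma|^2+|\nabla g^\top A\nabla g-\nu K|^2$$
is negligible. We claim that, for a sufficiently large constant $C_1$,
$$X_s\le N^{-C_1}\quad\Longrightarrow\quad JJ^\top+A\succeq N^{-C}I.\tag{5}$$

Let $y$ be a unit vector and put $\varepsilon^2=|J^\top y|^2+|A^{1/2}y|^2$. We may suppose $\varepsilon\le1/4$. By (4), the vector $b=-(\nabla\alpha)^\top E_s^\top y$ satisfies
$$|b|\le N^C,\qquad |y-\nabla g\,b|\le\varepsilon+X_s^{1/4}.$$
Hence $b^\top\Theta b\ge1/8$. Since $\Gamma\succeq0$, we have $(b^\top\Theta b)^2\le(b^\top Kb)(b^\top\Lambda b)$, and so $b^\top Kb\ge N^{-C}$. Therefore
$$\big(2\varepsilon+X_s^{1/4}\big)^2\ \ge\ |A^{1/2}\nabla g\,b|^2\ \ge\ \nu\,b^\top Kb-|b|^2X_s^{1/2}\ \ge\ N^{-C}.$$
None of these exponents $C$ depends on $C_1$. This proves (5).

**Part 3: cancelling the error.** Let $\chi=\psi_0(N^{C_1}X_s)$, with $\psi_0$ as in Lemma B.3. Then $1-\chi$ is negligible. Also $\mathbb E|\partial_s\chi|=o_*$, because $\partial_s\chi$ vanishes with high probability and has second moment at most $N^C$.

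Define $v=(JJ^\top+A)^{-1}\chi e$, with $v=0$ where $\chi=0$. Then we have the exact identity
$$\chi\,\partial_sF_s=J(\chi u+J^\top v)+Av.\tag{6}$$
By (5), $|v|\le N^C|e|$. Differentiating $(JJ^\top+A)v=\chi e$ gives
$$|\nabla v|\le N^C\Big(|\nabla(\chi e)|+\big(1+|\nabla^2F_s|\big)\,\|J\|\,|v|\Big).$$
Since $F_s-W$ is tame, we obtain $\|v\|_{1,4}=o_*$ and then $\|J^\top v\|_{1,2}=o_*$. With Part 1 and Lemma A.1, this gives $\mathbb E|\nabla^*(\chi u+J^\top v)|=o_*$.

Let $\Psi$ be smooth, with values in $[0,1]$ and bounded gradient. By (6) and integration by parts,
$$\frac{d}{ds}\mathbb E[\chi\Psi(F_s)]=\mathbb E\Big[\Psi(F_s)\big(\partial_s\chi+\nabla^*(\chi u+J^\top v)\big)\Big]+\mathbb E\big\langle A(\nabla\Psi)(F_s),v\big\rangle .$$
Thus $\mathbb E\Psi(F_1)-\mathbb E\Psi(F_0)=o_*$, uniformly over all such $\Psi$ with $|A(\nabla\Psi)(F_s)|\le N$.

Now let $\psi$ be smooth and compactly supported, with values in $[0,1]$. Such functions determine total variation.

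For $\mathsf{Noise}$, take $\Psi(w,V)=\mathbb E_G\,\psi(w+\sigma G,V)$. Then $|\nabla_w\Psi|\le1/\sigma\le N$.

For $\mathsf{Prune}$, choose a smooth $\pi:\mathbb R\to\mathbb R$ that vanishes on $[-a/2,a/2]$, equals the identity outside $(-a,a)$, and satisfies $|\pi(t)|\le|t|$. Take $\Psi(w,V)=\psi(\pi(w),V)$. Then $A(\nabla\Psi)(F_s)=0$. So the laws of $(\pi(w),V)$ under $F_0$ and $F_1$ are $o_*$ apart. The pruned release is a function of this pair, since $p_a(\pi(t))=p_a(t)$.

Finally, $F_0=W_T$ with high probability by Lemma B.3. ∎

### E.4 Proof of Theorem E.1

By Lemma E.3, we may replace $W_T$ by $F_1(W)$ in both mechanisms. Condition on $V\in\mathcal G$. Off this event, let both simulators be the identity.

Let $O$ be an orthonormal basis of the column space of $\bar H\Pi$. It depends only on $\mathcal X$ and $V$. Every unit vector in this space has the form $\bar Hb$ with $|b|\le\sqrt{2/\lambda}$. So the rows of $O$ have norm at most $\vartheta=2\sqrt{k\lambda}$.

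The output layer of $F_1$ is
$$Oy+(I-OO^\top)w,\qquad y=O^\top w+O^\top\hat H^\sharp\alpha(\hat H^\top w).$$
The vector $y$ is a function of $O^\top w$, so it is independent of $(I-OO^\top)w$. Also $\mathbb E|y|^2\le N^C$, so $|y|\le\vartheta^{-1/25}$ with high probability. Let $S$ be the map of Theorem E.2, applied with $2N$ in place of $N$.

**Part 1.** Let $w'$ be the noisy output layer and $\tilde w$ the pruned one. The vector $O^\top w'$ has the law of $y+\sigma G$. The rest of $w'$ is an independent $\mathcal N(0,(1+\sigma^2)(I-OO^\top))$ vector. By Theorem E.2, the maps
$$(w',V)\mapsto\big(S(O^\top w'),\,V\big),\qquad (\tilde w,V)\mapsto\big(OO^\top\tilde w+\sqrt{1+\sigma^2}\,(I-OO^\top)G,\ V\big)$$
simulate each release from the other with error $o_*$. For the second map we use $O^\top S(s)=s$.

**Part 2.** The first simulator preserves $V$ and $\hat H^\top w'$. So it suffices to show that $(H-\hat H)^\top w'$ and $(H-\hat H)^\top\tilde w$ are $o_*$ with high probability. Since $H-\hat H$ is negligible, this follows from the bound
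$$\mathbb E|\langle b,w'\rangle|+\mathbb E|\langle b,\tilde w\rangle|\le N^C|b|\,(1+|y|)\qquad\text{for fixed }b,y,V.$$

The bound is immediate for $w'$. For $\tilde w$, let $\xi\sim\mathcal N(Oy,I-OO^\top)$. The function $t-p_a(t)$ is odd and bounded by $a$, and each $\xi_i$ has variance at least $1/2$. Hence $|\mathbb Ep_a(\xi_i)|\le(1+2a)|(Oy)_i|$, which bounds the mean.

The correlation matrix of $\xi$ has norm at most 2, and so do all its entrywise powers. Expanding each $p_a(\xi_i)$ in Hermite polynomials gives
$$\operatorname{Var}\langle b,p_a(\xi)\rangle\le2\sum_ib_i^2\,\mathbb E\xi_i^2\le2|b|^2(1+|y|^2).$$

**Part 3.** Given two neighbors, let $\mathcal X$ consist of their inputs, of which there are at most $n+1$. Condition on $W$, with $V\in\mathcal G$. The two noisy releases then have the same hidden weights. Their output layers are Gaussian with covariance $\sigma^2I$, and the means differ by $\hat H^\sharp\beta$, where $\beta=(\alpha'-\alpha)(\hat H^\top w)$.

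Since $\Pi\Gamma\Pi\preceq\Gamma$, Lemma D.1 gives
$$|\hat H^\sharp\beta|^2\le\beta^\top\Lambda\beta+\lambda|\beta|^2\le(\mu\sigma)^2+o_* .$$
Averaging over $W$, the noisy releases satisfy the privacy inequality with parameters $(\epsilon,\delta_\mu(\epsilon)+o_*)$. Apply the first simulator of Part 1 to both. Its error adds at most $(1+e^\epsilon)o_*$ to the second parameter. ∎

## F Proofs for Section 4

**Proof of Corollary 4.1.** Our choices give $\kappa\le C_{a,\gamma}(n\mu)^{-1/2+\gamma}$, which is at most 1 for large $n\mu$. Privacy is Theorem E.1(3).

Add the test input $x$ to $\mathcal X$. The capped loss is bounded by $N$ and is 1-Lipschitz. By Theorem E.1(2) and Lemma B.3, its expectation is at most
$$\mathbb E\,\ell\big(\kappa g_x(W)+f_T(x),\,y\big)+C\kappa\sigma+o_*,\qquad f_t=\kappa\sum_{x'}(\alpha_t)_{x'}\Theta(\cdot,x').$$

Fix $W$. By (2), the sequence $f_t$ is gradient descent in $\mathcal H$, from 0 and with step $\eta$, on the empirical loss with fixed offset $\kappa g_\cdot(W)$. This objective is convex and $(1/\eta_0)$-smooth. So its value at $f_T$ exceeds its value at any $f$ by at most $\|f\|_{\mathcal H}^2/(2\bar T)$.

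By the first bound in the proof of Lemma D.1, replacing one example changes $f_T$ by at most $C\bar T/n$ in $\mathcal H$. The expected generalization gap is therefore at most $C\bar T/n$ [HRS16]. Removing the offset from the comparator costs $\kappa\,\mathbb E|g_x|\le C\kappa$. The total excess is
$$\frac1{2\bar T}+\frac{C\bar T}n+C\kappa(1+\sigma)+o_*\ \le\ C_{a,\gamma}(n\mu)^{-1/2+\gamma}+o_* .\qquad∎$$

**Proof of Proposition 4.2.** Let all inputs equal one unit vector $x$. In $\mathcal D$ all labels are 0, and in $\mathcal D'$ one label is changed to 1. As functions of the prediction $f$, the empirical losses have derivatives
$$Q(f)=\tanh f\qquad\text{and}\qquad Q(f)=(1-\tfrac1n)\tanh f+\tfrac1n\tanh(f-1),$$
respectively. Both are increasing and 1-Lipschitz. The root $f^*$ is 0 for $\mathcal D$ and lies in $[\tanh(1)/n,\,1]$ for $\mathcal D'$. In both cases $|Q(f)|\ge c\min\{1,|f-f^*|\}$.

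Since $\phi\not\equiv0$, the law of large numbers, applied layer by layer, gives $\Theta(x,x)\ge\mathbb E|h_x|^2\ge c$.

Let $f_t=\kappa g_x(W_t)$. On the high-probability event in the proof of Lemma B.3, the mean value theorem gives $f_{t+1}=f_t-\eta\theta_tQ(f_t)$ with $c\le\theta_t\le1/\eta_0$. Hence
$$|f_{t+1}-f^*|\le|f_t-f^*|-c\eta\min\{1,|f_t-f^*|\}.$$
For a small constant $c'$, the condition $|f_0|\le c'\bar T$ therefore implies $|f_T-f^*|\le e^{-c'\bar T}<1/(3n)$. By Chebyshev's inequality, this condition fails with probability at most $C/\bar T^2$. Since $\tanh1>2/3$, testing whether $f_T>1/(3n)$ distinguishes the two datasets. ∎
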